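# MORE CRITICAL POINTS THAN SUBSETS: SUMS OF ISOTROPIC GAUSSIAN KERNELS BEYOND THE REGULAR SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical narrow Gaussian kernels at the $k$ vertices of a regular simplex sum to a function with $2^k-1$ critical points, one for each non-empty subset of the kernels. No fixed configuration has more once its kernels are narrow enough. We show that this bound fails at intermediate widths. Five isotropic kernels with a common width and suitable weights can have $33$ non-degenerate critical points, and $k$ identical kernels in $\mathbb R^{k-1}$ can have $\Omega(10^{k/3})$, where $10^{1/3}>2.154$. Given any finite ratio of widths, the $k$ centers can be chosen so that these critical points, none of which is a mode, survive over that whole ratio. For large $k$, some superlevel set of the sum has a larger Betti number than any union of $k$ compact convex sets.

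**Keywords:** Gaussian kernels, diffusion, simplices, critical points, resilience, osculating parabola, Betti numbers.

## 1. INTRODUCTION

When point masses diffuse in Euclidean space, their density is at all times a sum of isotropic Gaussian kernels of a common width. The critical points of this sum govern the topology of its level sets. On the line, $k$ kernels have at most $k$ modes (local maxima) [12], while in the plane, three kernels can have four [2]. Edelsbrunner, Fasy and Rote [4] study $k$ identical kernels at the vertices of a regular simplex. They find an extra mode whose resilience under changes of the width grows with the dimension, and they count up to $2^k-1$ critical points.

That count has a simple explanation: each face of the simplex owns one critical point. Even the extra mode fits the pattern, since it is the critical point owned by the full simplex. It is natural to guess that $k$ kernels of a common width never have more critical points than non-empty subsets. To our knowledge, no configuration with more has been described. In particular, the products of triangles in [4] have superlinearly many modes but only polynomially many critical points.

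The known upper bounds leave room. The number of critical points is finite [14], and fewnomial theory bounds the number of non-degenerate ones [1], most recently by $2^{\binom{k-1}{2}+1}(2k)^{k-1}$ for a common width [9]. For three kernels, the maximum number of modes is four [10]; see [8] for an analysis of the equilateral case with singularity theory. Kernels with different covariance matrices behave differently, as two of them can have $d+1$ modes in $\mathbb R^d$ [11].

This paper shows that the guess is correct for narrow kernels and wrong by an exponential factor in general. The source of the excess is a function made of three exponentials that has ten critical points where the subsets suggest eight. We combine copies of it so that the numbers of critical points multiply while the numbers of kernels add. We then show that three additional kernels suffice to make all weights equal and to keep the critical points alive over any prescribed finite range of widths. The configurations are obtained by limit arguments and are far from regular. In spirit, the result resembles the counterexamples of Haas for sparse polynomial systems [7] and of von Stengel for bimatrix games [13], but it uses neither construction.

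**Outline.** Section 2 fixes notation and states the perturbation principle used throughout. Section 3 proves the bound for narrow kernels, constructs the configurations that exceed it, and derives the consequence for superlevel sets. Section 4 lists open questions. Appendix A contains a Taylor expansion.

## 2. BACKGROUND

We need a convenient form for sums of kernels and a way to carry critical points through limits.

### 2.1. Sums of Kernels

**Designs.** Following [4], the *unit Gaussian kernel* with center $z$ is $g_z(x)=e^{-\pi\|x-z\|^2}$. A *weighted sum* is a linear combination of unit kernels with distinct centers and positive coefficients. Any other common width reduces to this one by scaling the domain. For an $n$-simplex in $\mathbb R^n$ with vertices $z_0,\dots,z_n$, we call
$$G_s=g_{sz_0}+g_{sz_1}+\dots+g_{sz_n}$$
its *design* at *scale factor* $s>0$. Increasing $s$ is equivalent to narrowing the kernels.

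**Exponential sums.** An *exponential sum* is a function $h(x)=\sum_{i=1}^k w_ie^{\langle a_i,x\rangle}$ with all $w_i>0$. We call the $a_i$ its *exponents*. Since
$$h(x)\,e^{-\|x\|^2/2}=\sum_{i=1}^k w_ie^{\|a_i\|^2/2}\,e^{-\|x-a_i\|^2/2},$$
the function
$$L_h(x)=\ln h(x)-\tfrac12\|x\|^2 \tag{1}$$
is the logarithm of a weighted sum of $k$ kernels, up to a scaling of the domain. Taking the logarithm changes neither the critical points nor their non-degeneracy.

### 2.2. Stability

**Strands.** Let $I$ be a compact interval, possibly a single point, and let $W:I\times\mathbb R^d\to\mathbb R^d$ be smooth. A *strand* of $W$ is a continuous curve $x:I\to\mathbb R^d$ such that, for every $\beta\in I$, the map $W(\beta,\cdot)$ vanishes at $x(\beta)$ and has an invertible derivative there. The strands of a family of functions are those of its gradient, so they are traced by non-degenerate critical points. When we say that a family has $N$ strands, we mean at least $N$ strands whose points are distinct at every $\beta$.

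The following is the standard contraction argument behind the implicit function theorem.

**Lemma (Stability Lemma).** *Suppose that smooth maps $W_j$ converge to $W$, together with their first derivatives in $x$, uniformly on compact subsets of $I\times\mathbb R^d$. For every strand $x$ of $W$, there is $\delta>0$ such that, for all large $j$ and all $\beta\in I$, the map $W_j(\beta,\cdot)$ has exactly one zero within distance $\delta$ of $x(\beta)$. These zeros form strands of $W_j$ that converge uniformly to $x$.*

Below, convergence of functions always includes two derivatives in the space variables and is uniform on compact sets, so the lemma applies to the gradients. The number of strands is unaffected by a smooth change of coordinates that depends on $\beta$, by adding a function of $\beta$, and by multiplying with a positive function of $\beta$.

## 3. ANALYSIS

We first confirm the subset bound for narrow kernels. We then construct the function with ten critical points and turn it into weighted sums and finally into designs.

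### 3.1. Narrow Kernels

As the kernels get narrow, the critical points approach those of the distance to the nearest center. Gabrielov, Novikov and Shapiro [6] prove a correspondence of this kind for steep power-law potentials and generic centers. We give an argument for Gaussian kernels that needs no genericity.

**Lemma (Subset Lemma).** *Fix distinct points $a_1,\dots,a_k\in\mathbb R^d$ and positive weights $w_1,\dots,w_k$. For all sufficiently large $\beta$, the function $\sum_i w_ie^{-\beta\|x-a_i\|^2/2}$ has at most $2^k-1$ critical points.*

*Proof.* Let $p_i(x)$ be the $i$-th term divided by the sum. Then $x$ is critical iff
$$x=\sum_i p_i(x)\,a_i. \tag{2}$$
In particular, all critical points lie in the convex hull of the $a_i$.

Consider critical points that converge to a point $c$ along a sequence $\beta\to\infty$. Let $J$ be the set of indices of the centers nearest to $c$. For $i\notin J$, we have $p_i=O(e^{-\delta\beta})$ for some $\delta>0$. By (2), $c$ lies in $P=\operatorname{conv}\{a_i:i\in J\}$. At most one point of $P$ is equidistant from these centers, so $J$ determines $c$, and there are at most $2^k-1$ possible limits. If the lemma fails, we can therefore find two sequences of critical points, different at each $\beta$, with the same limit $c$. We move $c$ to the origin and study either sequence.

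Let $S\subseteq J$ index the centers in the face of $P$ that contains the origin in its relative interior, and let $V$ be their linear span. Write $\beta x=Y+Z$, with $Y\in V$ and $Z\in V^\perp$. The $a_i$ with $i\in J$ have equal lengths, so for these indices
$$p_i=w_ie^{\langle a_i,Y+Z\rangle}/H,$$
with a common denominator $H$. There is a linear function that vanishes at $a_i$ for $i\in S$ and is positive at $a_i$ for $i\in J\setminus S$. Applying it to (2) shows that $p_i\to0$ for all $i\notin S$.

Equation (2) now implies $\nabla\psi(Y)\to0$, where
$$\psi(Y)=\ln\sum_{i\in S}w_ie^{\langle a_i,Y\rangle}.$$
On $V$, this function has a positive definite Hessian and tends to infinity with $\|Y\|$. Hence $Y$ converges to its unique minimizer $Y_*$, and $H\to e^{\psi(Y_*)}$. It follows that $\langle a_i,Z\rangle\to-\infty$ for every $i\in J\setminus S$. The scalar product of (2) with $Z$ then gives, for large $\beta$,
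$$\|Z\|^2/\beta=\sum_{i\notin S}p_i\langle a_i,Z\rangle\le O(e^{-\delta\beta})\,\|Z\|.$$
Thus $Z\to0$, which forces $S=J$. In the coordinates $(Y,Z)$, both sequences converge to $(Y_*,0)$.

Finally, split $\sum_ip_ia_i-x$ into its components in $V$ and $V^\perp$, and multiply the second by $\beta$. For bounded $(Y,Z)$, the terms with $i\notin J$ are exponentially small, as are their derivatives. Since $S=J$, the resulting map converges with its first derivatives to $(\nabla\psi(Y),-Z)$. By the Stability Lemma, it has only one zero near $(Y_*,0)$, a contradiction. $\square$

### 3.2. Three Exponentials

In this subsection, we study functions $E(x)-\frac12\|x\|^2$, with $E$ an exponential sum. They describe the landscape near a dominant kernel that is disturbed by distant ones. Three terms with orthogonal exponents and small coefficients give $2^3=8$ critical points. We construct three terms that give ten.

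**A curve and a parabola.** For a parameter $\mu>0$, define
$$v(u)=\ln\frac{u}{\sinh u},\qquad r(u)=u\coth u-1-\mu\,v(u). \tag{3}$$
Both are analytic functions of $t=u^2/6$ that vanish at $t=0$, where $dr/dt=2+\mu$. Near the origin, we can therefore write $v=\gamma_\mu(r)$, with $\gamma_\mu(r)$ analytic in $\mu$ and $r$. Setting $\mu_0=\frac4{19}$, Appendix A shows:

- (a) $\gamma_\mu'(0)=-1/(2+\mu)$ and $\gamma_\mu''(0)<0$;
- (b) $\gamma_\mu'''(0)$ has opposite signs for $\mu<\mu_0$ and for $\mu>\mu_0$;
- (c) $\gamma_{\mu_0}^{(4)}(0)\ne0$.

For $\mu=\mu_0$, the curve thus has four-point contact with the graph of a quadratic polynomial. The construction depends on the fact that $\mu_0$ is positive.

**Lemma (Parabola Lemma).** *There are $\mu>0$ and a quadratic polynomial $Q$ with negative leading coefficient such that*

1. *$v(u)-Q(r(u))$ has at least four simple zeros with $u>0$;*
2. *$\chi(v)=v-Q(e^v-1-\mu v)$ has at least two simple zeros with $v\neq0$.*

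*Proof.* Choose $\eta\in(0,\mu_0)$ small, and then $\delta>0$ small. By (a) and (c), we have $\gamma_\mu''<0$ and $\gamma_\mu^{(4)}\neq0$ on $[0,\delta]$ whenever $|\mu-\mu_0|\le\eta$. Each $r\in(0,\delta]$ corresponds to a value $u>0$ with $dr/du>0$. By (b), the third derivatives of $\gamma_{\mu_0-\eta}$ and $\gamma_{\mu_0+\eta}$ have constant and opposite signs on $[0,\delta]$.

Fix $0<r_1<r_2<r_3<r_4<\delta$. The third divided difference of $\gamma_\mu$ at these points is continuous in $\mu$, and it equals $\gamma_\mu'''/6$ at some point of $[0,\delta]$. It therefore vanishes for some $\mu$ between $\mu_0-\eta$ and $\mu_0+\eta$. For this $\mu$, a polynomial $Q$ of degree at most two agrees with $\gamma_\mu$ at all four points. Its quadratic coefficient is a value of $\gamma_\mu''/2$ and hence negative. Since $\gamma_\mu^{(4)}$ has no zero, Rolle's theorem implies that the four zeros of $\gamma_\mu-Q$ are simple. This gives the first claim.

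As $\eta,\delta\to0$, the polynomial $Q$ tends to the second Taylor polynomial of $\gamma_{\mu_0}$. By (a), the corresponding limit of $\chi$ vanishes at $0$ with derivative $1+(1-\mu_0)/(2+\mu_0)>0$, so it is negative at some point. For small $\eta$ and $\delta$, the function $\chi$ is negative at the same point. On the other hand, $\chi(v)\to+\infty$ as $v\to\pm\infty$, because $\mu>0$ and the leading coefficient of $Q$ is negative. Hence $\chi$ has at least two zeros.

To make them simple and non-zero, add to $Q$ a small constant that is a regular value of $\chi$ and differs from $\chi(0)$. The four simple zeros of the first claim persist. $\square$

**From the parabola to a function.** The zeros in the first claim will count twice, once for each sign of $u$.

**Lemma (Ten Point Lemma).** *There is an exponential sum $E$ on $\mathbb R^3$, with three linearly independent exponents $\alpha_1,\alpha_2,\alpha_3$, such that $E(x)-\frac12\|x\|^2$ has at least ten non-degenerate critical points. Moreover, the first two terms have equal coefficients, and $\alpha_1=m+e$, $\alpha_2=m-e$, where $e$ is a unit vector orthogonal to $m$ and $\alpha_3$, and $\|\alpha_3\|<\|m\|$.*

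*Proof.* Take $\mu$ and $Q(r)=q_0+q_1r-\frac\kappa2r^2$, with $\kappa>0$, from the Parabola Lemma. Define
$$\Phi(u,v,r)=e^v\cosh u-\tfrac12u^2-\tfrac\mu2v^2-v-vr+q_0r+\tfrac{q_1}2r^2-\tfrac\kappa6r^3 .$$
Its partial derivatives are
$$\Phi_u=e^v\sinh u-u,\qquad \Phi_v=e^v\cosh u-1-\mu v-r,\qquad \Phi_r=Q(r)-v .$$
Where the differentials of $\Phi_u$ and $\Phi_v$ are independent, the equations $\Phi_u=\Phi_v=0$ define a smooth curve. Every simple zero of $\Phi_r$ along this curve is a non-degenerate critical point.

For $u\ne0$, the Jacobian determinant of $(\Phi_u,\Phi_v)$ with respect to $(v,r)$ is $-e^v\sinh u\neq0$, and the curve is given by (3). The functions in (3) are even, so the first claim of the Parabola Lemma yields eight non-degenerate critical points.

For $u=0$ and $v\ne0$, the Jacobian determinant with respect to $(u,r)$ is $1-e^v\ne0$. The curve is $u=0$, $r=e^v-1-\mu v$, and along it $\Phi_r=-\chi(v)$. The second claim yields two more.

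It remains to replace the cubic term by an exponential. As $T\to\infty$,
$$\kappa T^3\Big(e^{-r/T}-1+\frac rT-\frac{r^2}{2T^2}\Big)\longrightarrow-\frac\kappa6r^3 .$$
By the Stability Lemma, the replacement keeps the ten critical points when $T$ is large. The new function is
$$\tfrac12e^{v+u}+\tfrac12e^{v-u}+\kappa T^3e^{-r/T}-\tfrac12\big[u^2+\mu v^2+2vr+Dr^2\big]+\ell(v,r),$$
where $D=\kappa T-q_1$ and $\ell$ is affine. Because $\mu>0$, the form in brackets is positive definite for large $T$. Choosing orthonormal coordinates for this form and completing the square, we obtain $E(x)-\frac12\|x\|^2$ plus a constant. The translation does not involve $u$, so the first two coefficients remain equal.

The linear forms $u$, $v$ and $-r/T$ become linearly independent vectors $e$, $m$ and $\alpha_3$. Their scalar products are given by the inverse of the quadratic form. Hence $e$ is a unit vector orthogonal to the other two, and
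$$\|m\|^2=\frac{D}{\mu D-1},\qquad \|\alpha_3\|^2=\frac{\mu}{T^2(\mu D-1)} .$$
The second is smaller than the first for large $T$. $\square$

### 3.3. Weighted Sums

We now place $q$ copies of this function in orthogonal subspaces. As in the product construction of [4], the numbers of critical points multiply. Here, however, the copies share a pair of dominant kernels, so each copy costs only three more.

**Lemma (Weighted Sum Lemma).** *For every $q\ge1$, there is an exponential sum $h$ on $\mathbb R^{3q+1}$, with $3q+2$ affinely independent exponents, such that $L_h$ has at least $3\cdot10^q$ non-degenerate critical points. For $q=1$, it has at least $33$.*

*Proof.* For $x=(x_1,\dots,x_q)\in(\mathbb R^3)^q$, let $E_q(x)=E(x_1)+\dots+E(x_q)$. The map $\nabla E_q(x)-x$ has $10^q$ zeros with invertible derivative. For $a>1$ and $\varepsilon>0$, define
$$h(y,X)=\cosh(ay)+\varepsilon^2E_q(X/\varepsilon),\qquad (y,X)\in\mathbb R\times\mathbb R^{3q}.$$
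Two exponents lie on the $y$-axis, and the other $3q$ form a basis of its orthogonal complement. They are therefore affinely independent.

Substituting $X=\varepsilon x$, we get
$$\big(\partial_yL_h,\ \varepsilon^{-1}\nabla_XL_h\big)=\Big(\frac{a\sinh(ay)}{\cosh(ay)+\varepsilon^2E_q(x)}-y,\ \ \frac{\nabla E_q(x)}{\cosh(ay)+\varepsilon^2E_q(x)}-x\Big).$$
As $\varepsilon\to0$, this map converges with its derivatives to
$$\Big(a\tanh(ay)-y,\ \ \frac{\nabla E_q(x)}{\cosh(ay)}-x\Big). \tag{4}$$
The first component has three simple zeros, which tend to $0$ as $a\to1$. Fix $a$ so close to $1$ that, at each of the three, the second component retains its $10^q$ zeros with invertible derivative. The derivative of (4) is block triangular, so it is invertible at all $3\cdot10^q$ points. The Stability Lemma proves the first claim.

Now let $q=1$. We find three further critical points at distance of order $1/\varepsilon$. First substitute $X=\alpha_1/\varepsilon+\xi$. Since $\langle\alpha_j,\alpha_1\rangle<\|\alpha_1\|^2$ for $j=2,3$, the term with exponent $\alpha_1/\varepsilon$ dominates $h$. Indeed, for bounded $(y,\xi)$, the ratio of any other term to it is $O(e^{-c/\varepsilon^2})$ for some $c>0$, and so are the derivatives of this ratio. After subtracting a constant, $L_h$ converges to $-\frac12(y^2+\|\xi\|^2)$. This gives a non-degenerate maximum, and $\alpha_2$ gives another.

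Next substitute $X=m/\varepsilon+\varepsilon\tau e+\xi$, with $\xi\perp e$. Since $\langle\alpha_3,m\rangle<\|m\|^2$, the terms with exponents $\alpha_1/\varepsilon$ and $\alpha_2/\varepsilon$ dominate in the same sense. After subtracting a constant, $L_h$ converges to $\ln\cosh\tau-\frac12(y^2+\|\xi\|^2)$, which has a non-degenerate saddle. For small $\varepsilon$, the three new points differ from each other and from the first thirty. $\square$

### 3.4. Resilient Critical Points

The sums just constructed have very unequal weights and are tuned to a single width. We remove both restrictions at the cost of three kernels, independent of $q$. The length of an interval of scale factors changes when the simplex is rescaled, so we measure resilience by the ratio of its endpoints.

**Lemma (Transfer Lemma).** *Let $h$ be an exponential sum on $\mathbb R^{k-1}$ with $k$ affinely independent exponents, and suppose $L_h$ has $N$ non-degenerate critical points. For every $\rho>1$, there is a simplex with $k+3$ vertices in $\mathbb R^{k+2}$ whose design has $N$ strands over $1\le s\le\rho$.*

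*Proof.* Let $\beta$ range over $I=[\pi,\pi\rho^2]$. We proceed in three steps, each of which adds a coordinate $Y$.

*Step 1: removing the dependence on the scale.* For $B>0$, let $F(x,Y)=e^{BY-B^2}h(x)$, and consider the family
$$\beta F(x,Y)-\tfrac12\big(\|x\|^2+Y^2\big).$$
Substitute $Y=B+(y-\ln\beta)/B$. Up to an additive function of $\beta$, the family becomes
$$e^yh(x)-y-\tfrac12\|x\|^2-\frac{(y-\ln\beta)^2}{2B^2}.$$
As $B\to\infty$, the last term disappears. In the coordinate $y'=y+\ln h(x)$, the limit is
$$(e^{y'}-y')+L_h(x).$$
It is independent of $\beta$ and has $N$ non-degenerate critical points with $y'=0$.

Fix $B$ large, apply the Stability Lemma, and divide by $\beta$. Writing $x\in\mathbb R^k$ for all variables, we find that
$$F(x)-\frac{\|x\|^2}{2\beta} \tag{5}$$
has $N$ strands over $I$. Here $F(x)=\sum_{i=1}^kc_ie^{\langle b_i,x\rangle}$, with $c_i>0$. The $b_i$ are linearly independent, because they arise from affinely independent vectors by appending the coordinate $B$.

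*Step 2: removing the coefficients.* The function $\varphi(\nu)=e^\nu+e^{-2\nu}$ has its minimum at $\nu_*=\frac13\ln2$, and $\varphi''(\nu_*)=2\varphi(\nu_*)$. For large $A$, define $t_i$ by
$$e^{t_i\nu_*}=\varphi(\nu_*)\,c_i/A^2,$$
so that $|t_i|=O(\ln A)$. Let
$$H(X,Y)=\varphi(A^2Y)+\sum_{i=1}^k e^{A\langle b_i,X\rangle+t_iA^2Y}.$$
This exponential sum has $k+2$ terms, all with coefficient $1$. Two exponents lie on the $Y$-axis and the others have linearly independent projections to $\mathbb R^k$, so the exponents are affinely independent.

Substitute $X=x/A$ and $A^2Y=\nu_*+y/A$. Since $t_i/A\to0$, we have
$$\frac{H}{\varphi(\nu_*)}=1+\frac{y^2+F(x)+o(1)}{A^2},$$
where the $o(1)$ term tends to zero with its derivatives. Therefore
$$A^2\Big[\ln\frac{H}{\varphi(\nu_*)}-\frac{\|X\|^2+Y^2}{2\beta}\Big]\longrightarrow y^2+F(x)-\frac{\|x\|^2}{2\beta}.$$
By (5), the limit has $N$ strands with $y=0$. Fix $A$ large. Writing $X\in\mathbb R^{k+1}$ for all variables, we find that
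$$\ln H(X)-\frac{\|X\|^2}{2\beta} \tag{6}$$
has $N$ strands over $I$.

*Step 3: moving the exponents to a sphere.* Let $d_1,\dots,d_{k+2}$ be the exponents of $H$. For large $C$, define points of length $C$ in $\mathbb R^{k+2}$ by
$$z_0=(0,-C),\qquad z_i=\Big(d_i,\sqrt{C^2-\|d_i\|^2}\Big)\quad\text{for } 1\le i\le k+2 .$$
After dividing the last coordinate by $C$, they converge to $(0,-1)$ and the points $(d_i,1)$. Hence they are affinely independent for large $C$.

Let $K(W)=\sum_ie^{\langle z_i,W\rangle}$, with $W=(X,Y)$, and consider
$$\ln K(W)-\frac{\|W\|^2}{4\beta}. \tag{7}$$
Substituting $Y=y/C$ and letting $C\to\infty$ gives the limit $\ln\big(e^yH(X)+e^{-y}\big)-\|X\|^2/(4\beta)$. In the coordinate $y'=y+\frac12\ln H(X)$, this equals
$$\ln(2\cosh y')+\frac12\Big[\ln H(X)-\frac{\|X\|^2}{2\beta}\Big].$$
By (6), the limit has $N$ strands with $y'=0$. Thus (7) has $N$ strands for large $C$.

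Finally, let $G_s$ be the design of the simplex with vertices $z_i$. Because all $z_i$ have length $C$,
$$\ln G_s(x)=-\pi s^2C^2+\ln K(2\pi s\,x)-\pi\|x\|^2 .$$
Up to the first term, this is (7) with $W=2\pi s\,x$ and $\beta=\pi s^2$. As $s$ runs through $[1,\rho]$, the parameter $\beta$ runs through $I$. $\square$

Each step adds a direction with positive second derivative, so none of the resulting critical points is a mode.

**Summary.** The lemmas combine into the following statement.

**Main Theorem.**

1. *There is a weighted sum of five unit Gaussian kernels in $\mathbb R^4$ with at least $33>2^5-1$ non-degenerate critical points.*
2. *Let $n\ge7$, $q=\lfloor(n-4)/3\rfloor$ and $\rho>1$. There is an $n$-simplex in $\mathbb R^n$, depending on $\rho$, whose design $G_s$ has at least $3\cdot10^q$ non-degenerate critical points for every $s\in[1,\rho]$. They move continuously with $s$ and remain distinct.*
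3. *The design of any fixed $n$-simplex has at most $2^{n+1}-1$ critical points for all sufficiently large $s$.*

*Proof.* Part 1 follows from the Weighted Sum Lemma and (1). Part 3 is the Subset Lemma applied to $G_s(sx)$, with $\beta=2\pi s^2$.

For $n=3q+4$, Part 2 follows by applying the Transfer Lemma to the sum from the Weighted Sum Lemma. To increase $n$ by one, add a coordinate $y$. This multiplies $G_s$ by $e^{-\pi y^2}$ and preserves the strands. Then place a new vertex far out on the $y$-axis. Its kernel converges to zero as the vertex recedes, uniformly for $s\in[1,\rho]$, so the Stability Lemma applies. At most two such steps are needed. $\square$

The count in Part 2 is at least $0.03\cdot10^{n/3}$. It exceeds $2^{n+1}-1$ for $n=37$, and the ratio between the two grows exponentially with $n$. Part 3 shows that the excess cannot be extended from $[1,\rho]$ to $[1,\infty)$.

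### 3.5. Many Holes

A superlevel set of a sum of kernels is often pictured as a smoothed union of balls, one for each kernel. By the Nerve Theorem [5], a union of $n+1$ compact convex sets has the homotopy type of a simplicial complex with at most $n+1$ vertices. Its Betti numbers therefore add up to less than $2^{n+1}$. For large $n$, a single Betti number of a superlevel set can be exponentially larger. We use homology with coefficients in $\mathbb Z/2$.

**Corollary.** *The simplex in Part 2 of the Main Theorem can be chosen so that, for every $s\in[1,\rho]$, some superlevel set of $G_s$ has a Betti number of at least $10^q/\big(2(q+1)^9\big)$.*

*Proof.* The symmetric group $\Sigma_q$ acts by permuting the $q$ copies of $\mathbb R^3$ and fixing all other coordinates. Every function in the construction is invariant under this action, and every substitution commutes with it.

The $10^q$ zeros of (4) that we found at $y=0$ fall into $\binom{q+9}{9}\le(q+1)^9$ orbits. One of these orbits has size $M\ge10^q/(q+1)^9$. Choose $M$ permutations that map one of its points to $M$ distinct images. If the images of a strand under these permutations are distinct for all parameters, then by compactness the same holds for every uniformly close curve. We can therefore keep the images distinct in each application of the Stability Lemma. For every $s\in[1,\rho]$, the design then has $M$ non-degenerate critical points in a single orbit. They share a value $\lambda>0$ and a number $j$ of positive Hessian eigenvalues.

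Write $U_\lambda=\{x:G_s(x)\ge\lambda\}$. These sets are compact for positive levels, and $G_s$ is analytic, so $\lambda$ is the only critical value in $[\lambda-\delta,\lambda+\delta]$ for small $\delta>0$. The homology of the pair $(U_{\lambda-\delta},U_{\lambda+\delta})$ is then the homology of the Conley index of the critical set at level $\lambda$, taken for the ascending gradient flow. This homology is additive over disjoint isolated invariant sets, and a non-degenerate critical point with $j$ unstable directions contributes one generator in dimension $j$; see [3]. The middle group in the exact sequence
$$H_j(U_{\lambda-\delta})\to H_j(U_{\lambda-\delta},U_{\lambda+\delta})\to H_{j-1}(U_{\lambda+\delta})$$
thus has rank at least $M$. One of the outer groups has rank at least $M/2$. $\square$

## 4. DISCUSSION

The regular simplex has as many critical points as any configuration in the limit of narrow kernels. At intermediate widths, other simplices have exponentially more. Diffusion can therefore create so many critical points that they cannot be labeled by distinct subsets of the kernels, even when all masses are equal, and the excess can last for any prescribed finite ratio of widths.

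Several questions remain. Five weighted kernels exceed the subset bound; can three or four do so, and how many are needed with equal weights? We have no reason to believe that the base $10^{1/3}$ is optimal. Any exponential sum $E$ on $\mathbb R^m$ with $m$ linearly independent exponents, for which $E(x)-\frac12\|x\|^2$ has $N$ non-degenerate critical points, gives the base $N^{1/m}$ by the same construction. Are these bases bounded? The upper bound in [9] is exponential in $k^2$ and does not decide this. Finally, our limit arguments give no useful estimate of the persistence of the additional critical points or of the shape of the simplex. How far from regular must a simplex be before its design has more critical points than faces?

## REFERENCES

[1] C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Inf. Inference* **9** (2020), 587–600.

[2] M. Carreira-Perpiñán and C. Williams. An isotropic Gaussian mixture can have more modes than components. Rept. EDI-INF-RR-0185, Univ. Edinburgh, 2003.

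[3] C. Conley. *Isolated Invariant Sets and the Morse Index.* CBMS Regional Conf. Ser. Math. **38**, Amer. Math. Soc., 1978.

[4] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* **49** (2013), 797–822.

[5] H. Edelsbrunner and J. Harer. *Computational Topology. An Introduction.* Amer. Math. Soc., 2010.

[6] A. Gabrielov, D. Novikov and B. Shapiro. Mystery of point charges. *Proc. London Math. Soc.* **95** (2007), 443–472.

[7] B. Haas. A simple counterexample to Kouchnirenko's conjecture. *Beiträge Algebra Geom.* **43** (2002), 1–8.

[8] C. Külske and D. Meißner. Stable and metastable phases for the Curie–Weiss–Potts model in vector-valued fields via singularity theory. *J. Stat. Phys.* **181** (2020), 968–989.

[9] H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

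[10] R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

[11] S. Ray and D. Ren. On the upper bound of the number of modes of a multivariate normal mixture. *J. Multivariate Anal.* **108** (2012), 41–52.

[12] B. W. Silverman. Using kernel density estimates to investigate multimodality. *J. Royal Stat. Soc. B* **43** (1981), 97–99.

[13] B. von Stengel. New maximal numbers of equilibria in bimatrix games. *Discrete Comput. Geom.* **21** (1999), 557–568.

[14] H. Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675, 2026.

## APPENDIX A

We verify Properties (a), (b) and (c) of Section 3.2.

**Expansions.** We start from
$$\ln\frac{\sinh u}{u}=\frac{u^2}{6}-\frac{u^4}{180}+\frac{u^6}{2835}-\frac{u^8}{37800}+O(u^{10}).$$
Applying $u\,\frac{d}{du}$ to the left side gives $u\coth u-1$. With $t=u^2/6$, the functions in (3) are therefore
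$$-v=t-\tfrac15t^2+\tfrac8{105}t^3-\tfrac6{175}t^4+O(t^5),$$
$$r=(2+\mu)\,t-\tfrac15(4+\mu)\,t^2+\tfrac8{105}(6+\mu)\,t^3-\tfrac6{175}(8+\mu)\,t^4+O(t^5).$$
Set $R=r/(2+\mu)$. Subtracting, we get
$$-v-R=\frac{2}{5(2+\mu)}\Big[t^2-\tfrac{16}{21}t^3+\tfrac{18}{35}t^4+O(t^5)\Big].$$
Furthermore, $R=t-bt^2+ct^3+O(t^4)$, with
$$b=\frac{4+\mu}{5(2+\mu)},\qquad c=\frac{8(6+\mu)}{105(2+\mu)},$$
so $R^2=t^2-2bt^3+(b^2+2c)t^4+O(t^5)$. Eliminating $t^2$ gives
$$-\gamma_\mu(r)=R+\frac{2}{5(2+\mu)}\Big[R^2+\big(2b-\tfrac{16}{21}\big)t^3+\big(\tfrac{18}{35}-b^2-2c\big)t^4+O(t^5)\Big]. \tag{8}$$

**Order of contact.** Since $t=R+O(R^2)$, the linear and quadratic terms of (8) give (a). The third derivative of $\gamma_\mu$ at $0$ is a negative multiple of
$$2b-\frac{16}{21}=\frac{2\,(4-19\mu)}{105\,(2+\mu)},$$
which gives (b). At $\mu_0=\frac4{19}$, the cubic term vanishes, and we have $b=\frac8{21}$ and $c=\frac{472}{2205}$. The fourth derivative at $0$ is then a non-zero multiple of
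$$\frac{18}{35}-b^2-2c=\frac{1134-320-944}{2205}=-\frac{26}{441},$$
which gives (c).
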